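# Self-Testing Optimality and Learning Nearly Admissible Heuristics in Symmetric State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized test is given for the optimality of an arbitrary deterministic search program. It uses no optimal solutions and no admissible heuristic. It accepts a program that is always optimal, and with high probability rejects one that is non-optimal on more than a fraction $\varepsilon$ of the starts within distance $D$ of the goal. The graph must have integer arc lengths and be *even*: its states fall into recognizable types, and states of one type have balls of comparable sizes. Cayley graphs and sliding tile puzzles are even. Up to factors polynomial in $D$, the degree and the parameters of evenness, the test makes $J/\varepsilon$ calls. Here $J$ bounds the mean number of states that $A^*$ expands with the *perfect* heuristic in a complete search to a cost bound of at most $D$, ties included. The factor $J/\varepsilon$ is necessary over the class of even graphs, and evenness cannot be dropped.

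As an application, on even graphs with uniformly random starts, a non-admissible heuristic with bounded integer values can be made nearly admissible without a teacher. The cost is polynomial in the parameters above, the range of the heuristic and the cost of a complete search with its admissible version $h_M$. The learner knows when to stop. If it continues while solving problems, the expected number of non-optimal solutions in an infinite session has an explicit bound that does not involve the number of states.

## 1 Introduction

When $A^*$ is guided by a learned heuristic, its output does not show whether the solutions are optimal. A path is easily checked, but the absence of a shorter one is not. The usual remedy is comparison with an optimal solver, and this is unavailable just where learning is most wanted.

In [Davis et al., 1989] an admissible heuristic $h_M$ is derived from an arbitrary one. In [Bramanti-Gregor and Davis, 1991] it is learned from the searches of $A^*$ itself, and on a finite graph the learning is shown to converge with probability 1. The proof waits for particular problems to be drawn, so it gives no useful rate. Its authors also point out that the user cannot tell how near convergence is. Two questions remain. Can a solver find out for itself that its solutions have become optimal? Can it reach that point at a cost governed by the difficulty of search, rather than by the size of the graph?

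In this paper we answer both questions positively for even graphs, allowing error on a fraction $\varepsilon$ of the starts. The method grows scrambles backward from the goal and keeps a scramble only when the solver reproduces it. This removes redundant scrambles without trusting the solver. A counting identity then shows that the sampling needed to expose a faulty solver is proportional to $J$, a lower bound on the cost of a complete search with any admissible heuristic. Section 3 gives the test, Section 4 turns it into a learning method, and Section 5 gives lower bounds.

Earlier guarantees need more information. Generalization bounds for learned heuristics are proved in [Sakaue and Oki, 2022] and [Futuhi and Sturtevant, 2026]. To apply them to optimality one needs optimal costs for the sample, as one does for the statistics of [Stern et al., 2011]. Formal proofs of admissibility [Pereira et al., 2026] need the code of the heuristic. The methods of [Arfaee et al., 2011] and [Agostinelli et al., 2019; 2021] need no teacher, but their solution quality is assessed by experiment. In [Sahay, 2026] a heuristic is calibrated on random scrambles, which are assumed to cover the problems of interest. Section 3.1 shows that this assumption can fail exponentially.

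Our sampler descends from [Knuth, 1975], [Chen, 1992] and [Aldous and Vazirani, 1994], and the notion of self-testing is from [Blum et al., 1993]. Closest in technique is [Randall and Sinclair, 2000], where self-avoiding walks are counted length by length at a cost governed by a ratio much like $J$. There one can check directly whether a walk is self-avoiding. Here the corresponding question, whether a path is shortest, can be put only to the program under suspicion. We handle this with a quantitative form of the induction on distance in [Bramanti-Gregor and Davis, 1991].

## 2 Notation and Preliminaries

The following symbols are used throughout.

| Symbol | Meaning |
|---|---|
| $G$ | Directed graph, finite or not, with positive integer arc lengths. The arcs entering and leaving a state can be listed. |
| $b$ | Bound on in-degree and out-degree. |
| $k(s,t)$ | Length of a shortest path from $s$ to $t$. |
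| $D$ | Positive integer; the largest distance of interest. |
| $B(t,r)$, $\beta(t,r)$ | The ball $\{s: k(s,t)\le r\}$ and its size. |
| $f(n,t)$ | A non-negative heuristic. It is *admissible* if $f\le k$. |
| consistent | $f(t,t)=0$ and $f(n,t)\le k(n,n')+f(n',t)$ always. |
| $A^*(f)$ | $A^*$, with reopening, using the heuristic $f$. |
| $\varepsilon,\delta$ | Error and confidence parameters in $(0,1/4]$. |

Call $G$ **$(m,\Lambda)$-even**, for positive integers $m$ and $\Lambda$, if its states are divided into $m$ types such that

(2.1) $\quad\beta(n,r)\le\Lambda\,\beta(n',r)$ whenever $n,n'$ have the same type and $r\le D$.

We assume that types can be computed, and that $\Lambda$ and one state of each type are given. Every vertex-transitive graph, and so every Cayley graph, is $(1,1)$-even. A sliding tile puzzle with $m$ cells is $(m,1)$-even. The type is the position of the blank, since renaming tiles is an automorphism.

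A path from $s$ is *allowed*, for $f$, goal $t$ and bound $r$, if $g+f(n,t)\le r$ whenever an initial segment of it has length $g$ and ends at $n$. Let $c_f(s,t,r)$ be the number of states that end an allowed path. These are the states $A^*(f)$ expands if it is left running until every evaluation on Open exceeds $r$. We call this a *complete search*. It is the graph version of the complete iteration of [Korf et al., 2001]. For the perfect heuristic, $c_k(s,t,r)$ counts the $n$ with $k(s,n)+k(n,t)\le r$.

Two measures of cost are needed.

- $J$ is the largest mean of $c_k(s,t,r)$ over $s\in B(t,r)$, as $t$ and $r\le D$ vary.
- $X(f)$ is the largest mean of $c_f(s,t,r)$ over the $s\in B(t,r)$ of one type, as $t$, $r\le D$ and the type vary.

If $f$ is admissible then $c_f\ge c_k$, so $J\le X(f)$. Counting in two ways the pairs $(s,n)$ with $k(s,n)+k(n,t)\le r$ gives

(2.2) $\quad\displaystyle\sum_{n\in B(t,r)}\beta\big(n,\,r-k(n,t)\big)=\sum_{s\in B(t,r)}c_k(s,t,r)\le J\,\beta(t,r).$

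For example, if every ball of radius $r\le D$ has size within a factor $C$ of $\mu^r$, then $J\le C^3(D+1)$. For Rubik's cube with $D=20$, the distance counts in [Rokicki et al., 2013], some of them estimates, give $J\approx2\times10^4$ against $4.3\times10^{19}$ states. On the other hand, a complete search counts all ties and may run past $k(s,t)$. It can therefore cost much more than an ordinary run of $A^*$. On a hypercube $J$ is exponential.

Fix an order on the arcs leaving each state. Order the paths from a state by length, and then lexicographically; write $\prec$ for this order. The least path from $s$ to $t$ is the *first path*. It is optimal, and its suffixes are first paths.

A **solver** is a deterministic procedure $S(s,t,x)$ that returns either nothing or a path from $s$ to $t$ of length at most $x$. We require that $S(t,t,x)$ be the empty path and that

(2.3) $\quad$ if $x<x'$ and both calls return paths, $S(s,t,x')$ is no longer than $S(s,t,x)$.

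It is *exact* if it returns the first path whenever $k(s,t)\le x\le D$. Two solvers will be used.

*The solver $S_f$.* For $s\ne t$, run uniform-cost search over allowed paths in the order $\prec$, expanding each state once. Replacing an initial segment by a smaller allowed one keeps a path allowed. Hence the search returns the least allowed path to $t$, if there is one, after at most $c_f(s,t,x)$ expansions.

*The solver $S_\ell$.* Let $\ell(s,t)$ be the length of the solution found by any deterministic program, or $\infty$ if it finds none, with $\ell(t,t)=0$. If $\ell(s,t)>x$, return nothing. Otherwise start at $s$ and repeatedly take the first arc along which $\ell(\cdot,t)$ falls by exactly the arc's length. Return the path on reaching $t$, and nothing if stuck. This takes $O(bD)$ runs of the program. If the program is always optimal, $S_\ell$ is exact. Wherever $S_\ell$ returns an optimal path, so does the program. A test for solvers is therefore a test for arbitrary programs, however they break ties.

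## 3 Testing and its Cost

### 3.1 Scrambles that the solver reproduces.

The obvious test is to scramble the goal at random and see whether the solver does as well as the scramble. This can miss almost everything. Let a state be an element of the free group on $\sigma,\tau$ together with a bit. There are four moves: append $\sigma$, append $\tau$, flip the bit, or append $\sigma$ and flip the bit. This is a Cayley graph with $J=O(D)$. Almost every start in $B(t,D)$ needs at least $D/2$ letters, fewer than 60% of them $\sigma$. A scramble chooses $\sigma$ twice as often as $\tau$, so it meets such a start with exponentially small probability. A solver could be wrong on all of them and still pass.

We therefore let the solver select the scrambles. Fix $S$, a goal $t$ and a radius $1\le r\le D$. Define a tree $T$ whose nodes are paths to $t$ of length at most $r$. The root is the empty path and is confirmed. The children of a confirmed path are obtained by putting one arc in front of it. A child $p$ that starts at $n$ and has length $x$ is

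- *confirmed* if $S(n,t,x)=p$;
- *beaten* if $S(n,t,x)\prec p$;
- a *refutation* otherwise.

Only confirmed nodes have children. A refutation proves that $S$ is not exact.

A start $s\in B(t,r)$ is *served* if its first path is a confirmed node. Calling $S(s,t,x)$ for $x=0,1,\dots$ until a path is returned then gives an optimal solution. Let $\mathrm{err}(t,r)$ be the fraction of $B(t,r)$ that is not served.

### 3.2 Probes.

A node of $T$ should be examined in proportion to the number of starts that might depend on it. For this we keep a table $u(n,y)$ of ball sizes, indexed by $y$ and the type of $n$. Put

$$\lambda=3\Lambda^2,\qquad K=2b\lambda(D+1).$$

The table is *good below $r$* if $\beta(n,y)\le u(n,y)\le\lambda\beta(n,y)$ for all $n$ and all $y<r$. Let

(3.1) $\quad\rho=1+\sum u(n,r-x),$

where the sum is over the arcs from some $n$ to $t$ whose length $x$ is at most $r$. Set $q(\text{root})=1$. For another node $p$, starting at $n$ and of length $x$, set

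(3.2) $\quad q(p)=\min\{\,q(\text{parent of }p),\;u(n,r-x)/\rho\,\}.$

A **probe** at $(t,r)$ visits the root. From each visited confirmed node it visits each child independently, with probability $q(\text{child})/q(\text{parent})$. Thus $p$ is visited with probability $q(p)$. Each visit to a non-root node costs one call of $S$. The probe reports any refutation it meets, together with the sum $Y$ of $1/q(p)$ over the confirmed nodes visited.

**Lemma 3.1.** Let $G$ be $(m,\Lambda)$-even and the table good below $r$. Write $\beta=\beta(t,r)$. For any solver, a probe at $(t,r)$ has these properties.

(i) It finds a refutation with probability at least $\mathrm{err}(t,r)/K$.

(ii) $(1-\mathrm{err}(t,r))\beta\le E[Y]\le\beta$ and $E[Y^2]\le K\beta^2$.

(iii) Its expected number of calls is at most $b\lambda J$.

(iv) For any heuristic $f$, the expected sum of $c_f(n,t,x)$ over its calls $S(n,t,x)$ is at most $b\lambda\Lambda D\,J\,X(f)$.

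All proofs are in the appendix.

### 3.3 A Self-Testing Theorem.

The ball sizes are unknown, and an untrusted solver cannot simply be asked for them. But a probe at radius $r$ uses only the sizes below $r$. If many probes find no refutation, then by (i) the solver serves most of the ball, and by (ii) the same probes have measured it.

Let $N=mD$ and let $\gamma$ be the least odd integer at least $8\ln(N/\delta)$. The test for a goal $t$ is as follows.

(3.3)

1. Set $u(n,0)=1$ for all $n$.
2. For $r=1,\dots,D-1$, and for the given state $t'$ of each type, run a batch of $\gamma$ groups of $64K$ probes at $(t',r)$. Reject if a refutation is found. Otherwise, for all $n$ of the type of $t'$, set $u(n,r)$ to $2\Lambda$ times the median of the group averages of $Y$.
3. Run a batch of $\lceil K\gamma/\varepsilon\rceil$ probes at $(t,D)$. Reject if a refutation is found, and accept otherwise.

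**Theorem 3.2 (Self-Testing Theorem).** Let $G$ be $(m,\Lambda)$-even, $S$ any solver and $t$ any goal.

(a) If $S$ is exact, (3.3) always accepts.

(b) If $\mathrm{err}(t,D)>\varepsilon$, it accepts with probability at most $\delta$.

(c) Conditional on an event of probability at least $1-\delta$, its expected number of calls is
$$O\big(b^2\Lambda^4D\,(mD+1/\varepsilon)\;J\,\log(mD/\delta)\big).$$

The test does not need to know $J$. A large $J$ makes it slow, but does not make its verdict less reliable.

## 4 Learning and its Speed

A refutation $p$ of $S_f$ cannot be an allowed path, for then $S_f$ would have returned $p$ or a smaller path. So $p$ contains a state $n$, with remaining length $y$ along $p$, such that

(4.1) $\quad f(n,t)>y\ge k(n,t).$

Each refutation thus exhibits an overestimate, and the test can take the place of a teacher.

### 4.1 Learning $h_M$.

Let $H_1,\dots,H_d$ be any heuristics with values in $\{0,\dots,V\}$ and $H_i(n,n)=0$. Following [Bramanti-Gregor and Davis, 1991], let

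$$MAXH_i(x)=\max\{H_i(n,n'):k(n,n')\le x\}.$$

Let $h_M(n,t)$ be the least $x$ with $H_i(n,t)\le MAXH_i(x)$ for all $i$, or $\infty$ if there is none. It is admissible.

The learner keeps non-decreasing tables $M_i(0),\dots,M_i(D)$, initially zero. Its heuristic $f(n,t)$ is the least $x\le D$ with $H_i(n,t)\le M_i(x)$ for all $i$, or $D+1$ if there is none. Given (4.1), it executes

(4.2) $\quad M_i(x)\leftarrow\max\{M_i(x),H_i(n,t)\}$ for all $i$ and $y\le x\le D$.

This preserves $M_i\le MAXH_i$. Hence $f\ge\min\{h_M,D+1\}$, and at all times

(4.3) $\quad c_f\le c_{h_M}$ for every bound up to $D$.

Each update raises an entry, and the entries $M_i(0)$ stay zero. So there are at most $L=dDV$ updates.

Now run (3.3) on $S_f$, with $N=mD+L$. When a batch contains a refutation, apply (4.2) and repeat that batch instead of rejecting. Define

(4.4) $\quad W(X)=64NK\gamma\, b\lambda\Lambda D\,JX/\varepsilon=O\big(b^2\Lambda^5D^2N\log(N/\delta)\cdot JX/\varepsilon\big).$

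**Theorem 4.1.** Let $G$ be $(m,\Lambda)$-even. The procedure halts within $N$ batches. There is an event of probability at least $1-\delta$ on which the table $u$ is good below $D$ and the following holds: for all but a fraction $\varepsilon$ of the starts in $B(t,D)$, the final $f$ does not overestimate along the first path, and $A^*(f)$ returns an optimal solution. Conditional on this event, the expected number of expansions during learning is at most $2W(X(h_M))$.

Since $J\le X(h_M)$, the cost of learning is at most quadratic in the cost of a complete search with $h_M$. By (4.3), the heuristic learned prunes at least as much as $h_M$ does.

### 4.2 Learning while solving problems.

Consider an infinite session of problems $(s_1,t_1),(s_2,t_2),\dots$. Each goal may be chosen in any way from the past, and $s_i$ is then drawn uniformly from $B(t_i,D)$. Uniform problems on a finite graph of diameter at most $D$ are a special case.

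Fix $\theta>0$. A *round* consists of a Poisson number of probes at $(t_i,D)$, with mean $\theta$. If it finds a refutation, apply (4.2) and run another round. After a round with no refutation, solve the problem with $A^*(f)$.

**Theorem 4.2.** Let $G$ be $(m,\Lambda)$-even and the table good below $D$, as provided by Theorem 4.1. The expected number of non-optimal solutions in the whole infinite session is at most
$$KL/\theta=6b\Lambda^2(D+1)\,dDV/\theta .$$
The first $i$ problems use at most $i+L$ rounds. Each round takes at most $\theta b\lambda\Lambda D\,J\,X(h_M)$ expansions in expectation.

The parameter $\theta$ trades overhead for solution quality. An arbitrarily small $\theta$ keeps the expected number of errors finite. With $\theta=KL/\delta$, every problem of the session is solved optimally with probability at least $1-\delta$.

### 4.3 Learning in other classes of heuristics.

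Let $F$ be a class containing an unknown heuristic $f^*$. An *online learner* for $F$ holds a prediction of the truth of "$f^*(n,t)\le y$" for each triple $(n,t,y)$ with $0\le y\le D$. It revises its predictions when shown a triple on which it errs. It has *mistake bound* $L$ if this can happen at most $L$ times. A finite class has such a learner with $L\le\log_2|F|$ [Littlestone, 1988].

Let $f(n,t)$ be the least $y$ predicted true, or $D+1$ if there is none. Since (4.3) is no longer available, we use the solver $S_f^Q$, which abandons its search after $Q$ expansions. Proceed as in Section 4.1, with $N=mD+L$, and treat a refutation $p$ as follows.

- If $p$ is not allowed, show the learner the triple in (4.1).
- Otherwise the call was abandoned. Choose one of its $Q$ expanded states $n$ uniformly, and show the learner $(n,t,f(n,t))$, where $t$ is the goal of that call.

The second rule treats a random member of an overlarge set as a negative example, a device from [De et al., 2015].

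**Theorem 4.3.** Let $G$ be $(m,\Lambda)$-even, let $F$ have an online learner with mistake bound $L$, and let $f^*\in F$ be consistent. Suppose $Q\ge W(X(f^*))/\delta$. There is an event of probability at least $1-2\delta$ on which the procedure halts and $S_f^Q$ serves all but a fraction $\varepsilon$ of $B(t,D)$. Conditional on this event, the expected number of expansions is at most $2Q\,W(X(f^*))$.

An upper bound on $X(f^*)$ suffices for choosing $Q$. The theorem counts expansions only. The time taken by the online learner is additional, and it may be large for an arbitrary finite class.

## 5 Limits of Testing

In this section a *tester* is any randomized algorithm that, with probability at least $2/3$ in each case, accepts an exact solver and rejects one that fails to solve more than a fraction $\varepsilon$ of $B(t,D)$ optimally. One *operation* lists the arcs at a state, reads its type, or calls the solver.

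**Theorem 5.1.** Let $a\ge1$ and $0\le z\le a$ be integers.

(a) For $D=3a+z+1$ and $\varepsilon=2^{-z}/6$, there is a family of $(D+1,2)$-even graphs with $b=2$ and $J=O(2^a)$ on which every tester needs $2^{a+z}/3=\Omega(J/\varepsilon)$ operations.

(b) For $D=3a+2$ and $\varepsilon=1/4$, there is a family of graphs with $b=3$ and $J=O(D)$ on which every tester needs $2^a/3$ operations.

By (a), Theorem 3.2 is optimal on these even graphs up to a factor polynomial in $D$. By (b), a small $J$ does not suffice without evenness.

The graphs in (a) are not Cayley graphs. For Cayley graphs we have no unconditional lower bound, only the following obstacle. An *instance checker* for SAT is a polynomial-time procedure that consults an untrusted SAT program. With probability at least $2/3$ it answers correctly if the program is correct, and it answers wrongly with probability at most $1/3$ for any program. To our knowledge its existence has been open since [Blum and Kannan, 1995].

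**Proposition 5.2.** Suppose that parts (a) and (b) of Theorem 3.2, with $\varepsilon=\delta=1/10$, can be achieved on finite abelian Cayley graphs in time polynomial in $D$ and the length of the list of generators, a solver call counting as one step. Then SAT has an instance checker.

## 6 Conclusion

On an even graph a search program can be made to supply the evidence for its own optimality on most starts. The price is governed by the cost of a complete search with the perfect heuristic. When the program is a heuristic search, each failure of the test exhibits an overestimate. This gives the learning of $h_M$ both a rate and a stopping rule.

The guarantees concern uniformly random starts and do not certify an individual solution. We have not optimized the polynomial factors or run experiments. It would be useful to know whether ties caused merely by commuting moves can be discounted from $J$.

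## Appendix. Proofs

Until the end of the proof of Lemma 3.1, fix $S$, $t$, $r$ and a table that is good below $r$. Write $\beta=\beta(t,r)$. The ball $B(t,r)$ is the union of $\{t\}$ and the at most $b$ balls $B(n,r-x)$ occurring in (3.1). Hence

(A.1) $\quad\beta\le\rho\le1+b\lambda\beta\le2b\lambda\beta.$

**Lemma A.1.** (a) A state starts at most one confirmed path, and at most $b$ non-root nodes of $T$. (b) If $s\in B(t,r)$ is not served, some suffix of its first path is a refutation.

*Proof:* (a) A confirmed path from $n$ of length $x$ equals $S(n,t,x)$. Two of the same length therefore coincide, and two of different lengths contradict (2.3). A non-root node starting at $n$ is determined by its first arc, because the rest of it is confirmed.

(b) Take the shortest suffix that is not a confirmed node. Its parent is confirmed, so it is a node of $T$. It is a first path, so it is not beaten. Δ

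**Lemma A.2.** Let $P$ be a set of paths to $t$, of length at most $r$, with distinct starts. Assign each to a node of $T$ that is a suffix of it, and let $w(p)$ be the number assigned to $p$. Let $Z$ be the sum of $w(p)/q(p)$ over the nodes visited by a probe. Then $E[Z]=|P|$ and $E[Z^2]\le K\beta|P|$.

*Proof:* The mean is immediate. Let $\bar w(v)$ be the number of paths assigned to $v$ or its descendants. All of them have $v$ as a suffix. So if a non-root node $v$ starts at $n$ and has length $x$, their starts lie in $B(n,r-x)$, and $\bar w(v)\le u(n,r-x)$. Also $\bar w(v)\le\bar w(\text{parent of }v)$ and $\bar w(\text{root})\le\beta\le\rho$. By (3.2) and induction,

$$\bar w(v)\le\rho\,q(v)\quad\text{for all }v.$$

Two nodes $p,p'$ with lowest common ancestor $v$ are both visited with probability $q(p)q(p')/q(v)$. Grouping ordered pairs by $v$ gives

$$E[Z^2]\le\sum_v\frac{\bar w(v)^2}{q(v)}\le\rho\sum_v\bar w(v)\le\rho\,(r+1)\,|P|.$$

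The last step holds because a node has at most $r+1$ ancestors, itself included. Now apply (A.1). Δ

**Proof of Lemma 3.1.** (i) Let $P$ consist of the first paths of the unserved starts, and suppose it is non-empty. Assign each to a refutation by Lemma A.1(b). If $Z>0$, a refutation was visited. By the Cauchy–Schwarz inequality,

$$\Pr[Z>0]\ge E[Z]^2/E[Z^2]\ge|P|/(K\beta)=\mathrm{err}(t,r)/K.$$

(ii) Let $P$ consist of the confirmed paths, each assigned to itself, so that $Z=Y$. By Lemma A.1(a) their starts are distinct. These starts lie in $B(t,r)$ and include every served state. Apply Lemma A.2.

(iii) A non-root node $p$ starting at $n$ has length $x\ge k(n,t)$, so

(A.2) $\quad q(p)\le\lambda\,\beta(n,r-x)/\beta\le\lambda\,\beta(n,r-k(n,t))/\beta.$

There are at most $b$ such nodes for each $n$. Sum over $n$ and apply (2.2).

(iv) By the first inequality of (A.2), the expected sum is at most

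$$\frac{b\lambda}{\beta}\sum_{x=1}^{r}\ \sum_{n\in B(t,x)}\beta(n,r-x)\,c_f(n,t,x).$$

Fix $x$ and split the inner sum by type. Within a type the numbers $\beta(n,r-x)$ differ by a factor at most $\Lambda$, and $c_f$ has mean at most $X(f)$. So the inner sum is at most

$$\Lambda X(f)\sum_{n\in B(t,x)}\beta(n,r-x)\le\Lambda X(f)\,J\beta,$$

again by (2.2). There are at most $D$ values of $x$. Δ

Say that a batch *misleads* if it finds no refutation and either

- it belongs to step 2 and its median lies outside $[\beta/2,\,5\beta/4]$, where $\beta=\beta(t',r)$; or
- it belongs to step 3 and $\mathrm{err}(t,D)>\varepsilon$.

**Lemma A.3.** Suppose no earlier batch has misled. Then the table is good below the current radius, and the current batch misleads with conditional probability at most $\delta/N$. This holds even if the solver changes between batches.

*Proof:* The entries $u(n,0)=1$ are exact. An entry set by a batch that did not mislead satisfies, by (2.1),

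$$\beta(n,r)\le\Lambda\beta(t',r)\le u(n,r)\le\tfrac52\Lambda\beta(t',r)\le\lambda\beta(n,r).$$

This is a statement about $G$ alone, so it survives a change of solver. Thus Lemma 3.1 applies to the current batch.

Consider step 2. If $\mathrm{err}(t',r)>1/4$, then by (i) all $64K\gamma$ probes miss the refutations with probability at most $\exp(-16\gamma)$. Otherwise, by (ii), a group average has mean in $[3\beta/4,\beta]$ and variance at most $\beta^2/64$. By Chebyshev's inequality it leaves $[\beta/2,5\beta/4]$ with probability at most $1/4$. By Hoeffding's inequality the median does so with probability at most $\exp(-\gamma/8)$.

In step 3, if $\mathrm{err}(t,D)>\varepsilon$, all probes miss with probability at most $\exp(-\gamma)$. Each of these bounds is at most $\delta/N$. Δ

**Proof of Theorem 3.2.** An exact solver has no refutation, which gives (a). There are at most $m(D-1)+1\le N$ batches. By Lemma A.3, the event that none misleads has probability at least $1-\delta$. This gives (b).

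By Lemma 3.1(iii), the batches begun before any has misled make, in expectation, at most

$$\big(64K\gamma\, mD+\lceil K\gamma/\varepsilon\rceil\big)\,b\lambda J$$

calls. Conditioning on the event that none misleads at most doubles this. Substituting $K$, $\lambda$ and $\gamma$ gives (c). Δ

**Proof of Theorem 4.1.** At most $L$ batches contain a refutation, and at most $mD$ do not. By Lemma A.3, with probability at least $1-\delta$ none misleads. Then the table is good, and the final solver has $\mathrm{err}(t,D)\le\varepsilon$.

If $s$ is served, its first path is allowed for the bound $k(s,t)$, so $f$ does not overestimate along it. Until $A^*(f)$ halts, some state of that path is on Open with evaluation at most $k(s,t)$. The solution returned is therefore optimal.

Each batch has at most $64K\gamma/\varepsilon$ probes. By (4.3) and Lemma 3.1(iv) applied to $h_M$, the batches begun before any has misled take at most $W(X(h_M))$ expansions in expectation. Conditioning at most doubles this. Δ

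**Proof of Theorem 4.2.** The rounds for problem $i$ do not look at $s_i$, so we may draw $s_i$ after them. Condition on the past at the start of a round. Let $\eta=\mathrm{err}(t_i,D)$ for the current $f$, and let $\pi$ be the probability that one probe finds a refutation. By Lemma 3.1(i), $\eta\le K\pi$.

The round finds no refutation with probability $\exp(-\theta\pi)$. So the probability that it is followed at once by a non-optimal solution is at most

$$K\pi\exp(-\theta\pi)\le\frac K\theta\big(1-\exp(-\theta\pi)\big).$$

The last factor is the probability that the round causes an update. Sum over all rounds and take expectations. Since there are at most $L$ updates, the expected number of non-optimal solutions is at most $KL/\theta$.

Every round ends in an update or a solved problem, which bounds the number of rounds. The cost of a round follows from (4.3) and Lemma 3.1(iv). Δ

**Proof of Theorem 4.3.** Call a triple *false* if it is shown to the learner although the prediction on it is right. A *mishap* is a false triple or a misleading batch. Before the first mishap there are at most $L$ revisions, so at most $m(D-1)+L+1\le N$ batches are begun. By Lemma A.3, the first mishap is a misleading batch with probability at most $\delta$.

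A triple from (4.1) is never false. It is predicted untrue, while $f^*(n,t)\le k(n,t)\le y$.

Consider an abandoned call $S_f^Q(s,t,x)$ and one of its expanded states $n$. We have $k(s,n)+f(n,t)\le x\le D$, so the triple $(n,t,f(n,t))$ is predicted true. It is false only if $f^*(n,t)\le f(n,t)$, and then

$$k(s,n)+f^*(n,t)\le x.$$

By consistency, a shortest path from $s$ to such an $n$ is allowed for $f^*$. So the chosen triple is false with probability at most $c_{f^*}(s,t,x)/Q$.

By Lemma 3.1(iv), the expected sum of $c_{f^*}$ over all calls in batches begun before a mishap is at most $W(X(f^*))$. Hence the first mishap is a false triple with probability at most $W(X(f^*))/Q\le\delta$.

If there is no mishap, the procedure halts with $\mathrm{err}(t,D)\le\varepsilon$. By Lemma 3.1(iii), the batches begun before a mishap make at most $W(X(f^*))$ calls in expectation. Each call costs at most $Q$ expansions, and conditioning at most doubles the total. Δ

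**Proof of Theorem 5.1.** All arcs have length 1. A *spindle* is a complete binary in-tree of depth $a$ whose root, the *centre*, is also the root of a complete binary out-tree of depth $a$. It has fewer than $2^{a+2}$ states.

(a) Let $R=2^{a+z}$. A *unit* consists of $2^z$ spindles, a complete binary in-tree of depth $a+z$ called the goal tree, and $R$ *links*. Number the out-leaves of the spindles from left to right, spindle by spindle. The $i$-th link goes from the $i$-th out-leaf to the $i$-th leaf of the goal tree.

Let $G_0$ be two disjoint units, and let $t$ be the root of the first goal tree. For $1\le i\le R$, obtain $G_i$ by exchanging the heads of the two $i$-th links. Each graph has $D+1$ layers, which we take as types.

In $G_0$, states of one layer have equal ball sizes. In $G_i$ a ball changes only if it reaches back across an exchanged link. It then loses at most a ball around the old tail of that link, and gains a disjoint ball of the same size around the new tail. Its size is multiplied by a number between 1 and 2. So every graph is $(D+1,2)$-even. At most $2^{a+2}+a+z$ states lie on the paths between any two states, so $J=O(2^a)$.

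Let $S_0$ be the exact solver of $G_0$. On $G_i$, let $S_i$ answer as $S_0$ does, except that it returns nothing when that answer uses an $i$-th link. In $G_i$ at least $2^{a+1}$ states of the second unit lie in $B(t,D)$, and $S_i$ solves none of them. Also

$$\beta(t,D)\le2^{a+z+2}+2^{a+z+1}+2^{a+2}\le10R.$$

Thus $S_i$ fails on a fraction at least $2^{-z}/5>\varepsilon$.

Any one operation has different answers on $(G_0,S_0)$ and $(G_i,S_i)$ for at most one $i$. Suppose a tester makes $\omega$ operations in expectation on $(G_0,S_0)$. With the same random bits and a uniformly random $i$, its run on $(G_i,S_i)$ differs with probability at most $\omega/R$. The acceptance probabilities must differ by at least $1/3$, so $\omega\ge R/3$.

(b) Let $G_0$ consist of one spindle, a goal tree of depth $a$ with root $t$, and a separate path of length $2a+2$ from the centre to $t$. It has no links. Obtain $G_i$ by adding only the $i$-th link. Any two states are joined by at most two paths, so $J=O(D)$.

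Use the exact solver of $G_0$ on every graph. In $G_i$ the centre is at distance $2a+1$ from $t$. The solver is therefore non-optimal on the $2^{a+1}-1$ states of the spindle's in-tree. These are more than a quarter of $B(t,D)$, which has $2(2^{a+1}-1)+3a+1$ states. The argument of (a) applies with $R=2^a$. Δ

**Proof of Proposition 5.2.** Reduce the given formula to an instance of exact cover by triples on $3\nu$ points. Take the group $(\mathbb Z_{30\nu})^{3\nu}$, with one coordinate for each point. The generators are the non-zero vectors supported on one point or inside one triple; there are polynomially many. With $t=0$ and $D=3\nu$, the ball $B(t,D)$ is the whole group.

The distance $k(s,0)$ is the least number of points and triples that cover the support of $s$. A uniform $s$ has full support with probability at least $9/10$. In that case $k(s,0)=\nu$ exactly when an exact cover exists.

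The question whether $k(s,s')\le x$ is in NP. So the untrusted SAT program yields a function $\ell$, which equals $k$ if the program is correct. Set $\ell(s,s)=0$ and test $S_\ell$. If it is rejected, give no answer. Otherwise draw a uniform $s$ and answer "satisfiable" exactly when $\ell(s,0)=\nu$.

A correct program gives the right answer with probability at least $9/10$. For an arbitrary program there are two cases. If $\mathrm{err}(0,D)>1/10$, the test accepts with probability at most $1/10$. Otherwise $s$ is served and has full support with probability at least $4/5$, and then the answer is right. Δ

## References

[Agostinelli et al., 2019] Agostinelli F., McAleer S., Shmakov A., and Baldi P., Solving the Rubik's cube with deep reinforcement learning and search, *Nature Machine Intelligence* 1, 2019.

[Agostinelli et al., 2021] Agostinelli F., McAleer S., Shmakov A., Fox R., Valtorta M., Srivastava B., and Baldi P., Obtaining approximately admissible heuristic functions through deep reinforcement learning and A* search, *ICAPS Workshop on Bridging the Gap between AI Planning and Reinforcement Learning*, 2021.

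[Aldous and Vazirani, 1994] Aldous D. and Vazirani U., "Go with the winners" algorithms, *Proceedings of FOCS*, 1994.

[Arfaee et al., 2011] Jabbari Arfaee S., Zilles S., and Holte R.C., Learning heuristic functions for large state spaces, *Artificial Intelligence* 175, 2011.

[Blum and Kannan, 1995] Blum M. and Kannan S., Designing programs that check their work, *Journal of the ACM* 42, 1995.

[Blum et al., 1993] Blum M., Luby M., and Rubinfeld R., Self-testing/correcting with applications to numerical problems, *Journal of Computer and System Sciences* 47, 1993.

[Bramanti-Gregor and Davis, 1991] Bramanti-Gregor A. and Davis H.W., Learning admissible heuristics while solving problems, *Proceedings of IJCAI*, 1991.

[Chen, 1992] Chen P.C., Heuristic sampling: a method for predicting the performance of tree searching programs, *SIAM Journal on Computing* 21, 1992.

[Davis et al., 1989] Davis H.W., Bramanti-Gregor A., and Chen X., Towards finding optimal solutions with non-admissible heuristics: a new technique, *Proceedings of IJCAI*, 303–308, 1989.

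[De et al., 2015] De A., Diakonikolas I., and Servedio R.A., Learning from satisfying assignments, *Proceedings of SODA*, 2015.

[Futuhi and Sturtevant, 2026] Futuhi E. and Sturtevant N.R., Learning admissible heuristics for A*: theory and practice, *Proceedings of ICLR*, 2026.

[Knuth, 1975] Knuth D.E., Estimating the efficiency of backtrack programs, *Mathematics of Computation* 29, 1975.

[Korf et al., 2001] Korf R.E., Reid M., and Edelkamp S., Time complexity of iterative-deepening-A*, *Artificial Intelligence* 129, 2001.

[Littlestone, 1988] Littlestone N., Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* 2, 1988.

[Pereira et al., 2026] Pereira A.G., Corrêa A.B., Meneguzzi F., and Seipp J., LeanPlan: optimal planning with LLM-generated heuristics and admissibility proofs, arXiv:2610.08246, 2026.

[Randall and Sinclair, 2000] Randall D. and Sinclair A., Self-testing algorithms for self-avoiding walks, *Journal of Mathematical Physics* 41, 2000.

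[Rokicki et al., 2013] Rokicki T., Kociemba H., Davidson M., and Dethridge J., The diameter of the Rubik's cube group is twenty, *SIAM Journal on Discrete Mathematics* 27, 2013.

[Sahay, 2026] Sahay S., Learning empirically admissible neural heuristics for combinatorial search, arXiv:2606.04860, 2026.

[Sakaue and Oki, 2022] Sakaue S. and Oki T., Sample complexity of learning heuristic functions for greedy-best-first and A* search, *Proceedings of NeurIPS*, 2022.

[Stern et al., 2011] Stern R., Felner A., and Holte R., Probably approximately correct heuristic search, *Proceedings of SoCS*, 2011.
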